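\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}

\title{\bf Strong consistency of compressed spectral screening for differential covariance analysis, with worst-case lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential co-expression analysis looks for the $m$ variables, out of $p$, on which two covariance matrices differ. The compressed spectral screening (CSS) of Li, Tang and Chatrath ranks the variables using a random proportion $\rho$ of the entries of the sample covariance difference. Their exact recovery theorem needs all the entries and a sample size $n\gtrsim p^2\log p/\theta^2$, where $\theta$ is a signal-to-noise ratio. We consider sub-Gaussian data with arbitrarily dependent coordinates, and a covariance difference of bounded rank, incoherence and condition number. When $m\to\infty$ and $m\log^3p\le p$, we prove that CSS itself achieves exact recovery once $\rho\gtrsim\log m/m$ and $n\theta^2\gtrsim p\sqrt m+p/\rho$. For $\theta\le1/4$, CSS needs both conditions in the worst case, up to constants. If $\rho\gtrsim\log p/m$, a two-stage variant with the same budget needs only $n\theta^2\gtrsim p/\sqrt\rho+m\log p/\rho$. In this range of $\rho$ and $\theta$, for nonsingular Gaussian models with a rank-one difference, we also find the minimax sample size over two-batch procedures that choose their entries before seeing the data. With $n_0=m\log p/\theta^2$, it is of order $n_0$ when $\rho p\gg n_0$ and of order $n_0/\rho$ when $\rho p\ll n_0$.
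\end{abstract}

\section{Introduction}

\subsection{Differential co-expression analysis and spectral screening}

Genes can have the same expression levels under two conditions and still vary together in different ways. Differential co-expression analysis looks for such genes. One has samples from two $p$-dimensional distributions whose covariance matrices differ only on an unknown set $\gcal$ of $m$ variables, and the task is to find $\gcal$. When $p$ is in the tens of thousands, the number of covariances is itself a burden. Li, Tang and Chatrath \cite{LTC} proposed to score the variables by the leading eigenvectors of the sample covariance difference. Their compressed spectral screening (CSS) calculates only a random proportion $\rho$ of this matrix, in the spirit of the sparsification of Achlioptas and McSherry \cite{AM}.

The theory in \cite{LTC} has two parts; we follow the arXiv version. Let $n$ be the size of each sample, $\sigma^2$ the sub-Gaussian variance proxy, and $\lambda$ the smallest nonzero absolute eigenvalue of the covariance difference. Put $\theta=\lambda/\sigma^2$, which is always bounded. Their Theorem~1 gives exact recovery, or \emph{strong consistency}, for screening with the complete matrix when $n\theta^2\gtrsim p^2\log p$. Their Theorem~2 bounds the proportion of $\gcal$ missed by CSS by a multiple of $np/(\rho\theta^2)$, a quantity that grows with $n$. The authors point out a gap between the two theorems and leave it open.

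Several general tools bear on this gap. Cape, Tang and Priebe \cite{CTP} and Pensky \cite{Pen} give deterministic row-wise bounds for eigenvectors. Combined with standard concentration, Theorem~2 of \cite{Pen} already lowers the requirement for the complete matrix to $n\theta^2\gtrsim p\sqrt m$. For CSS it requires $n\theta^2\gtrsim p\sqrt m/\rho$ and $\rho\gtrsim m^{-1/2}$. The sharper leave-one-out bounds of Abbe, Fan, Wang and Zhong \cite{AFWZ} and of \cite[Theorem~3]{Pen} need each row of the noise to be independent of the remaining submatrix. This fails for sample covariances. Couillet, Chatelain and Le Bihan \cite{CCB} find the limiting eigenvector alignment of a randomly masked Gram matrix with white Gaussian noise and fixed $\rho$, which does not decide exact recovery. Lee, Song and Honorio \cite{LSH} recover a sparse eigenvector from incomplete entries by semidefinite programming, and Liu, Wang and Wang \cite{LWW} study eigenvector bias under heterogeneous noise. Both concern noise with independent entries.

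\subsection{The sample sizes needed for exact recovery}

This paper closes the gap and then asks what else can be done with the same budget. Table~\ref{tab} summarizes the results. First, we find the sample size and the sampling proportion at which CSS becomes strongly consistent, with matching worst-case lower bounds. The costs of dependence and of compression add. In particular, for $m\log^3p\le p$, CSS with $\rho=m^{-1/2}$ needs the same order of observations as screening with the complete matrix, in the worst case. Second, a two-stage algorithm improves both terms. Third, among designs fixed before the data are seen, compression is free when $\rho p\gg n_0$ and costs the full factor $1/\rho$ when $\rho p\ll n_0$.

\begin{table}[ht]
\centering
\caption{The order of $n\theta^2$ for exact recovery. Here $m\to\infty$, $m\log^3p\le p$, $\theta\le1/4$, $n_0=m\log p/\theta^2$, and the rank, incoherence and condition number are bounded. The second row needs $\rho m\gtrsim\log m$, and the later rows need $\rho m\gtrsim\log p$. The last row assumes that the data have densities. Necessity is in the worst case.}\label{tab}
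\begin{tabular}{lll}
\hline
Method & Order of $n\theta^2$ & Status\\
\hline
Complete screening \cite{LTC} & $p^2\log p$ & sufficient\\
CSS (Theorems~\ref{thm:css}, \ref{thm:sharp}) & $p\sqrt m+p/\rho$ & necessary and sufficient\\
Two-stage screening (Theorem~\ref{thm:two}) & $p/\sqrt\rho+m\log p/\rho$ & sufficient\\
Best compressed procedure, $\rho p\ll n_0$ & $m\log p/\rho$ & necessary and sufficient\\
Best compressed procedure, $\rho p\gg n_0$ & $m\log p$ & necessary and sufficient\\
\hline
\end{tabular}
\end{table}

The main difficulty is that the noise created by sampling entries has variances that depend on the data. We control its resolvent through a quadratic vector equation, a device from the theory of Wigner-type matrices \cite{AEK}. We show that a solution that does not depend on the data is accurate enough.

\paragraph{Organization of the paper.} Section~\ref{sec:method} describes the algorithms. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:disc} discusses their limits. All proofs are in Appendix~\ref{sec:proofs}.

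\section{Methodology}\label{sec:method}

\paragraph{Notations.} We write $[p]=\{1,\dots,p\}$. For a matrix $M$, $M_{i\cdot}$ is its $i$th row and $M_{I,J}$ is a submatrix. The spectral norm is $\norm M$, the Frobenius norm is $\norm M_F$, the largest absolute entry is $\norm M_{\max}$, and $\norm M_{2,\infty}=\max_i\norm{M_{i\cdot}}$. The entrywise product is $\circ$. \emph{Leading} eigenvectors belong to the eigenvalues of largest magnitude. Scores $s_1,\dots,s_p$ \emph{separate} $\gcal$ if $\min_{i\in\gcal}s_i>\max_{i\notin\gcal}s_i$.

We observe two independent i.i.d.\ samples $x_1,\dots,x_{n_1}$ and $y_1,\dots,y_{n_2}$ in $\bR^p$, $p\ge2$, with covariances $\Sigma_1$ and $\Sigma_2$. As in the theory of \cite{LTC}, the means are zero. Put $n=\min(n_1,n_2)$ and
\[
D=\Sigma_1-\Sigma_2,\qquad \hat D=\frac1{n_1}\sum_tx_tx_t^T-\frac1{n_2}\sum_ty_ty_t^T .
\]
The rank $K$ of $D$ is taken as known.

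\subsection{Spectral screening with random sampling}

Complete screening scores variable $i$ by $\norm{\hat U_{i\cdot}}$, where $\hat U\in\bR^{p\times K}$ holds the $K$ leading eigenvectors of $\hat D$. The compressed version is as follows.

\begin{algo}[Compressed spectral screening \cite{LTC}]\label{algo:css}
Given the data, $\rho\in(0,1]$ and $K$:
\begin{enumerate}
\item Draw a symmetric matrix $\Omega$ with zero diagonal and independent $\mathrm{Bernoulli}(\rho)$ entries above it.
\item Calculate $\tilde D=\rho^{-1}\Omega\circ\hat D$ and its $K$ leading eigenvectors $\tilde U$.
\item Return the scores $s_i=\norm{\tilde U_{i\cdot}}$.
\end{enumerate}
\end{algo}

These are the scores analyzed in \cite{LTC}. The implementation there also weights the columns of $\tilde U$ by the eigenvalues, and we comment on this after Theorem~\ref{thm:css}.

\subsection{Two-stage screening}

We will see that CSS loses accuracy in two ways. Its eigenvectors are biased toward null variables that are correlated with $\gcal$, and scattering the entries over the whole matrix inflates the noise. The next algorithm estimates the eigenvectors on one random block and scores all variables on fresh observations. Splitting followed by projection is used for submatrix localization by Cai, Liang and Rakhlin \cite{CLR}. Querying a random block is used for subgraph detection by Huleihel, Mazumdar and Pal \cite{HMP}.

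\begin{algo}[Two-stage screening]\label{algo:two}
Given the data, $\rho$ and $K$, put $\omega=\sqrt{\rho/2}$ and $r=\sqrt{\omega/\log p}$. Split each sample in half, and let $\hat D^{(1)},\hat D^{(2)}$ denote the differential matrices of the two halves.
\begin{enumerate}
\item Draw $S\subset[p]$ by keeping each index independently with probability $\omega$. Let $A$ be $\hat D^{(1)}_{S,S}$ with its diagonal set to zero.
\item (Optional) With $k=\lceil2\omega m\rceil$, replace $A$ by a symmetric matrix $B$ that has at most $k$ nonzero rows and minimizes $\max_{|I|\le2k}\norm{(A-B)_{I,I}}$.
\item Take the $K$ leading eigenvectors of $A$, with zero rows added outside $S$. Shrink every row longer than $r$ to length $r$, and call the result $V$.
\item For each $i\in[p]$, draw $S_i\subset S\setminus\{i\}$ by keeping each index independently with probability $\omega$. Return
\[
s_i=\Big\Vert\omega^{-1}\sum_{j\in S_i}\hat D^{(2)}_{ij}V_{j\cdot}\Big\Vert .
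\]
\end{enumerate}
\end{algo}

Each half of the data is used for at most $\rho\binom p2$ entries in expectation, so the covariance calculations cost no more than in CSS. The optional step needs $m$ and an exhaustive search. We use it only to determine the statistical limit.

\section{Theoretical properties}\label{sec:theory}

We begin with the strong consistency of CSS and its sharpness, and then turn to other procedures with the same budget. The distributional assumption keeps two scales apart: one for arbitrary directions and one for single variables.

\begin{ass}\label{ass:model}
There is a positive semidefinite matrix $\Gamma$ such that $\E e^{a^Tx_1}$ and $\E e^{a^Ty_1}$ are at most $e^{a^T\Gamma a/2}$ for all $a\in\bR^p$. The numbers $0<\nu\le\sigma$ satisfy $\norm\Gamma\le\sigma^2$ and $\max_j\Gamma_{jj}\le\nu^2$.
\end{ass}

Up to an absolute constant in $\sigma$, Assumption~1 of \cite{LTC} is the case $\Gamma=\sigma^2I$ and $\nu=\sigma$. The next two assumptions are theirs.

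\begin{ass}\label{ass:diff}
$D=U\Lambda U^T$, where $U\in\bR^{p\times K}$ has orthonormal columns and $\Lambda=\diag(\lambda_1,\dots,\lambda_K)$ with $|\lambda_1|\ge\dots\ge|\lambda_K|>0$. The nonzero rows of $U$ form the set $\gcal$, of size $m$. We write $\lambda=|\lambda_K|$ and $\kappa=|\lambda_1|/\lambda$.
\end{ass}

\begin{ass}[Constrained incoherence]\label{ass:inc}
For some $\mu\ge1$ and all $i\in\gcal$, $K/(\mu m)\le\norm{U_{i\cdot}}^2\le\mu K/m$. We write $\Delta=\min_{i\in\gcal}\norm{U_{i\cdot}}/4$.
\end{ass}

\begin{thm}[Strong consistency of compressed spectral screening]\label{thm:css}
Under Assumptions~\ref{ass:model}--\ref{ass:inc}, let $\epsilon,\delta\in(0,1/2]$, $L=\log(p/\delta)$ and $T=\tr\Gamma+\sigma^2L$. There is a constant $C$, depending only on $K,\mu,\epsilon$, with the following property. If
\begin{align}
\rho m&\ge C\kappa^2\log(m/\delta),\label{eq:rho}\\
n\lambda^2&\ge C\Big\{\sigma\nu\sqrt m\,T+\Big(\sigma^2+\frac{\kappa^2\nu^2}{\rho}\Big)(T+m\nu^2L^3)\Big\},\label{eq:n}
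\end{align}
then with probability at least $1-\delta$ there is an orthogonal matrix $O$ with $\norm{\tilde U-UO}_{2,\infty}\le\epsilon/\sqrt m$. For $\epsilon<\frac14\sqrt{K/\mu}$, this gives
\[
\min_{i\in\gcal}\norm{\tilde U_{i\cdot}}>\max_{i\notin\gcal}\norm{\tilde U_{i\cdot}}+2\Delta .
\]
The same conclusions hold for $\hat U$, whatever the value of $\kappa$, under the single condition $n\lambda^2\ge C\{\sigma\nu\sqrt m\,T+\sigma^2(T+m\nu^2L)\}$.
\end{thm}

On the same event, the $K$ leading eigenvalues have magnitudes in $[\lambda/2,2\kappa\lambda]$. The weighted scores therefore also separate $\gcal$ when $\epsilon$ is small enough in terms of $\kappa$ and $\mu$.

The conditions cannot be relaxed even in the simplest models.

\begin{defi}\label{def:M}
Let $\mathcal M$ be the class of pairs of centered Gaussian laws with $\norm{\Sigma_1}\le\sigma^2$, $\max_j\Sigma_{1,jj}\le\nu^2$ and $D=\lambda uu^T$, where $u=m^{-1/2}\mathbf 1_\gcal$ for some set $\gcal$ of size $m$.
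\end{defi}

These models satisfy our assumptions with $\Gamma=\Sigma_1$ and $K=\mu=\kappa=1$. If the leading eigenvector is not unique, we say that screening succeeds only when every choice separates $\gcal$.

\begin{thm}[Sharpness for compressed spectral screening]\label{thm:sharp}
Consider a sequence of parameters with $n_1=n_2=n$, $m\to\infty$, $m\log^3p\le p$, $\nu^2\le\sigma^2=o(m\nu^2)$ and $\lambda\le\sigma^2/4$. Put
\[
n^*=\frac p{\lambda^2}\Big(\sigma\nu^3\sqrt m+\frac{\nu^4}\rho\Big).
\]
\begin{enumerate}
\item[(a)] If $\rho\ge C\log m/m$ and $n\ge Cn^*$, where $C$ is an absolute constant, then $\inf_{\mathcal M}\p(\text{CSS separates }\gcal)\to1$.
\item[(b)] If $\rho\le\log m/(2m)$ or $n=o(n^*)$, then $\inf_{\mathcal M}\p(\text{CSS separates }\gcal)\to0$.
\end{enumerate}
Both statements hold for complete screening, with $\rho=1$.
\end{thm}

For $\nu=\sigma$ we have $n^*\theta^2=p\sqrt m+p/\rho$. Both terms are costs of the algorithm, as the next result shows.

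\begin{thm}[Strong consistency of two-stage screening]\label{thm:two}
Under Assumptions~\ref{ass:model}--\ref{ass:inc}, there is a constant $C$, depending only on $K$ and $\mu$, such that if
\[
\rho m\ge C\kappa^2\log p\qquad\text{and}\qquad n\lambda^2\ge C\sigma^4\Big(\frac p{\sqrt\rho}+\frac{m\log p}\rho\Big),
\]
then Algorithm~\ref{algo:two} without its optional step separates $\gcal$ with probability at least $1-1/p$. With the optional step, the term $p/\sqrt\rho$ can be dropped.
\end{thm}

To ask what is best possible, we specify a class of procedures that contains both algorithms.

\begin{defi}\label{def:proc}
Let $n_1=n_2=n$. A \emph{$\rho$-compressed procedure} fixes two disjoint, possibly empty, batches of indices in $[n]$. For each batch it draws a set of off-diagonal pairs, independently of the data and of expected size at most $\rho\binom p2$. It observes only these entries of the differential matrix of that batch, and returns a set $\hat\gcal$. It may use the numerical parameters of the model and unlimited computation.
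\end{defi}

\begin{thm}[Limits of compressed procedures]\label{thm:minimax}
Let $n_1=n_2=n$ and $2\le m\le p/2$.
\begin{enumerate}
\item[(a)] Suppose $\nu^2\le\sigma^2\le m\nu^2$ and $\lambda\le\sigma^2/4$. For every estimator based on the full data, there is a model in $\mathcal M$ with nonsingular covariances under which
\[
\p(\hat\gcal=\gcal)\le\frac{\mathcal I+\log2}{\log(p/2)},\qquad\mathcal I=\frac{9n\lambda^2}{\sigma^2\nu^2m}.
\]
For a $\rho$-compressed procedure, this also holds with $\mathcal I=\rho(2n+6p)\lambda^2/(\nu^4m)$.
\item[(b)] Suppose Assumptions~\ref{ass:model}--\ref{ass:inc} hold and both distributions have densities. Put $n_0=\sigma^4m\log p/\lambda^2$. There is a constant $C$, depending only on $K$ and $\mu$, such that if $\rho m\ge C\kappa^2\log p$ and $\min(n,\rho p)\ge Cn_0$, then one $\rho$-compressed procedure has $\p(\hat\gcal=\gcal)\ge1-1/p$ under all such models.
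\end{enumerate}
\end{thm}

Take $\nu=\sigma$, $\theta\le1/4$ and $\rho m\ge C\log p$, and consider the nonsingular models in $\mathcal M$. If $\rho p\le n_0/24$ and $n\le n_0/(8\rho)$, part (a) bounds the worst-case success probability by $1/2+o(1)$. Theorem~\ref{thm:two} then shows that the minimax sample size is of order $n_0/\rho$. It is attained in polynomial time when $p\sqrt\rho\lesssim m\log p$. If $\rho p\ge Cn_0$, parts (a) and (b) give the order $n_0$. This is the full-data order, familiar from the work of Amini and Wainwright \cite{AW} on sparse principal components.

\medskip

We close with a spiked example, in which the two scales matter. Let the data be Gaussian with $\Sigma_2=I$ and $\Sigma_1=I+\lambda uu^T$, where $u=m^{-1/2}\mathbf 1_\gcal$, $m\to\infty$ and $m\log^3p\le p$. Take $\lambda\asymp m$, the scale of the simulations in \cite{LTC}. Then $\nu^2\asymp1$ and $\sigma^2\asymp m$, and Theorem~\ref{thm:css} with $\delta=1/m$ gives strong consistency of CSS when
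\[
n\gtrsim p/m\qquad\text{and}\qquad\rho\gtrsim\log m/m .
\]
Thus $n\ll p$ is allowed, and $\rho$ need not grow with $n$. The worked example in \cite{LTC}, which reads $\sigma^2$ as a bound on single variances, asks for $n\gg(p/m)^2\log p$ for complete screening and $\rho\gg np/m^2$ for weak consistency of CSS.

\section{Discussion}\label{sec:disc}

Random sampling of entries is compatible with exact recovery. In the range of Theorem~\ref{thm:sharp}, CSS has three obstacles. A differential variable may have no sampled partner in $\gcal$. One noisy row may capture the leading eigenvector. A null variable correlated with $\gcal$ may inherit a second-order bias. Each gives one of the thresholds, and Theorem~\ref{thm:css} shows that there is no further obstacle.

The lower bounds are worst-case statements, so particular models can be easier. The theory covers covariances with known means and known rank; Pearson and Spearman correlations would need additional work. We do not know whether the term $p/\sqrt\rho$ is needed by polynomial-time methods in any range. We also leave open the constant window $\rho p\asymp n_0$ and designs that choose their entries adaptively.

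\appendix
\section{Proofs}\label{sec:proofs}

The lemmas follow the proofs of the theorems. Put $E=\hat D-D$. Let $\Xi$ have zero diagonal and entries $\Xi_{jk}=\Omega_{jk}/\rho-1$ elsewhere. Constants hidden in $\lesssim$ depend only on $K$ and $\mu$. Since $0\preceq\Sigma_1,\Sigma_2\preceq\Gamma$, the assumptions give
\[
\lambda\le\sigma^2,\qquad\norm D_{\max}\lesssim\kappa\lambda/m,\qquad\norm D_{2,\infty}\lesssim\kappa\lambda/\sqrt m .
\]
A bound holds \emph{with high probability} (w.h.p.) if, for any fixed $c$, it holds with probability at least $1-e^{-cL}$ once the constants are adjusted to $c$. We intersect only polynomially many such events in $p$, so one fixed $c$ makes their total failure probability at most $\delta/2$. We write $\alpha=C^{-1/2}$, where $C$ is the constant of the theorem being proved. Hidden constants do not depend on $\alpha$, which we take small.

\begin{proof}[Proof of Theorem~\ref{thm:css}]
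Put $\ell=\log(m/\delta)$. Conditions \eqref{eq:rho} and \eqref{eq:n} give $\kappa^2\ell/(\rho m)\le\alpha^2$, $n\ge T/\sigma^2$, and
\begin{gather}
\sigma\sqrt{\frac Tn}+\kappa\nu\sqrt{\frac T{n\rho}}+\frac{\nu^2L^{3/2}}{\rho\sqrt n}\lesssim\alpha\lambda,\label{eq:a}\\
\sigma\nu\sqrt{\frac Ln}+\frac{\nu^2L}{\sqrt{n\rho}}+\frac{\sigma\nu T}{n\lambda}+\frac{\nu^3L\sqrt T}{n\rho\lambda}+\frac{\nu\sqrt{TL^3}}n\lesssim\frac{\alpha\lambda}{\sqrt m}.\label{eq:b}
\end{gather}
The last term of \eqref{eq:a} uses $\rho m\ge1$. The last two terms of \eqref{eq:b} use $\lambda\le\sigma^2$ and $2\sqrt{Tm\nu^2L^3}\le T+m\nu^2L^3$. By Lemma~\ref{lem:data}, w.h.p.
\begin{equation}\label{eq:E}
\norm E\lesssim\sigma\sqrt{T/n},\qquad\norm E_{2,\infty}\lesssim\nu\sqrt{T/n},\qquad\norm E_{\max}\lesssim\nu^2\sqrt{L/n}.
\end{equation}

\emph{Step 1: spectral norms.} Write $H=\tilde D-D=W+F$, where
\[
W=\Xi\circ E,\qquad W'=\Xi\circ D,\qquad F=E+W'-\diag(\hat D),
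\]
and $\diag(\hat D)$ is the diagonal part of $\hat D$. Given the data, Lemma~\ref{lem:bvh} and \eqref{eq:E} give w.h.p.\ $\norm W\lesssim\nu\sqrt{T/(n\rho)}+\nu^2L/(\rho\sqrt n)$. The matrix $W'$ is supported on an $m\times m$ block. So with probability at least $1-\delta/4$,
\[
\norm{W'}\lesssim\frac{\kappa\lambda}{\sqrt{\rho m}}+\frac{\kappa\lambda\sqrt\ell}{\rho m}\lesssim\frac{\kappa\lambda}{\sqrt{\rho m}} .
\]
Also $\norm{\diag(\hat D)}\le\norm E+\norm D_{\max}$. By \eqref{eq:a}, each of $E,W,W',\diag(\hat D),F,H$ has norm $\lesssim\alpha\lambda$. Moreover, by \eqref{eq:a} and \eqref{eq:b},
\begin{equation}\label{eq:EF}
\norm E_{2,\infty}\norm F\lesssim\frac{\sigma\nu T}n+\kappa\nu\sqrt{\frac T{n\rho}}\,\frac\lambda{\sqrt m}\lesssim\frac{\alpha\lambda^2}{\sqrt m}.
\end{equation}
The product $\norm E_{2,\infty}\norm W$ need not be this small, so $W$ needs a finer argument.

\emph{Step 2: the resolvent of $W$.} Let $R_t=(I-tW)^{-1}$ for $|t|\le2/\lambda$, so that $\norm{R_t}\le2$. We claim that w.h.p.
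\begin{equation}\label{eq:res}
\max_i\sup_{|t|\le2/\lambda}\norm{E_{i\cdot}R_tU}\lesssim\alpha\lambda/\sqrt m .
\end{equation}
Fix $t$. Given the data, the entries of $tW$ have variances $Q_{jk}=t^2(\rho^{-1}-1)E_{jk}^2\mathbf 1\{j\ne k\}$. The matrix $\bar Q=\E Q$ is deterministic. By Lemma~\ref{lem:data}(c), its row sums are $\lesssim\nu^2T/(n\rho\lambda^2)\lesssim\alpha^2$, and hence at most $1/4$. The continuous map $g\mapsto(1/(1-(\bar Qg)_j))_{j\le p}$ therefore sends $[1,2]^p$ into itself. By Brouwer's theorem it has a fixed point $g$, which does not depend on the data.

Apply Lemma~\ref{lem:data}(d) to $\diag(g)/2$ with its $j$th entry set to zero. W.h.p.,
\[
\zeta:=\max_j|1-g_j+g_j(Qg)_j|=\max_jg_j|((Q-\bar Q)g)_j|\lesssim\sigma\sqrt{L/T}+\sqrt{L^3/n}.
\]
Now condition on the data and apply Lemma~\ref{lem:iso} to $X=tW$, with $b=2\norm E_{\max}/(\rho\lambda)$. Its hypotheses hold by \eqref{eq:a} and \eqref{eq:E}. For each $i$ and each column $u$ of $U$, w.h.p.
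\begin{align*}
|E_{i\cdot}R_tu|&\lesssim|E_{i\cdot}\diag(g)u|+\norm{E_{i\cdot}}(b\sqrt L+\zeta)\\
&\lesssim\sigma\nu\sqrt{\frac Ln}+\frac{\nu^3L\sqrt T}{n\rho\lambda}+\frac{\nu\sqrt{TL^3}}n\lesssim\frac{\alpha\lambda}{\sqrt m}.
\end{align*}
Here we used Lemma~\ref{lem:data}(a) for the deterministic vector $\diag(g)u$, and then \eqref{eq:b}. Take a union bound over a grid of values of $t$ with spacing $1/(p\lambda)$. Since $\norm{R_t-R_{t'}}\le4|t-t'|\norm W$, passing from the grid to all $t$ adds an error $\lesssim\alpha\lambda/p$. This proves \eqref{eq:res}.

Let $v$ be a column of $\tilde U$, with eigenvalue $z$. By Weyl's inequality, $|z|\ge\lambda/2$. The equation $(zI-W)v=(D+F)v$ gives
\[
v=R_{1/z}(Dv/z)+R_{1/z}Fv/z .
\]
The vector $Dv/z=v-Hv/z$ lies in the span of $U$ and has norm at most $2$. Thus \eqref{eq:EF} and \eqref{eq:res} yield
\begin{equation}\label{eq:EU}
\norm{E\tilde U}_{2,\infty}\lesssim\alpha\lambda/\sqrt m .
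\end{equation}

\emph{Step 3: leaving out one row of the mask.} We use the method of \cite{AFWZ} conditionally on the data. Let $\xi_i^T$ be row $i$ of $W+W'$, so $\norm{\xi_i}\lesssim\alpha\lambda$. Let $V^{(i)}$ hold the $K$ leading eigenvectors of $\tilde D^{(i)}=\tilde D-e_i\xi_i^T-\xi_ie_i^T$. Given the data, $V^{(i)}$ is independent of row $i$ of $\Omega$. Bernstein's inequality, applied to each column, gives
\begin{align*}
\norm{W_{i\cdot}V^{(i)}}&\lesssim\norm E_{\max}\big\{\sqrt{L/\rho}+(L/\rho)\norm{V^{(i)}}_{2,\infty}\big\},\\
\norm{W'_{i\cdot}V^{(i)}}&\lesssim\norm D_{\max}\big\{\sqrt{\ell/\rho}+(\ell/\rho)\norm{V^{(i)}}_{2,\infty}\big\}.
\end{align*}
The first bound holds w.h.p. The second holds for all $i$ with probability at least $1-\delta/4$, because only $m$ rows of $W'$ are nonzero.

Put $h=m^{-1/2}+\norm{\tilde U}_{2,\infty}$ and $d_i=\min_O\norm{\tilde UO-V^{(i)}}_F$, where $O$ is orthogonal. By \eqref{eq:rho} and \eqref{eq:a}--\eqref{eq:E}, the two bounds imply
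\[
\norm{\xi_i^TV^{(i)}}\lesssim\alpha\lambda(h+d_i).
\]
Both $\tilde D$ and $\tilde D^{(i)}$ are within $\lambda/4$ of $D$. So the $K$ leading eigenvalues of $\tilde D^{(i)}$ are at distance at least $\lambda/2$ from the $p-K$ remaining eigenvalues of $\tilde D$. The Frobenius form of the Davis--Kahan theorem \cite{DK} gives
\[
d_i\le\frac{2\sqrt2}\lambda\norm{(\tilde D-\tilde D^{(i)})V^{(i)}}_F\lesssim\frac{\norm{\xi_i^TV^{(i)}}+\norm{\xi_i}\norm{V^{(i)}_{i\cdot}}}\lambda\lesssim\alpha(h+d_i).
\]
Hence $d_i\lesssim\alpha h$, and $\norm{\xi_i^T\tilde U}\le\norm{\xi_i^TV^{(i)}}+\norm{\xi_i}d_i\lesssim\alpha\lambda h$.

\emph{Step 4: conclusion.} We have $H_{i\cdot}\tilde U=E_{i\cdot}\tilde U+\xi_i^T\tilde U-\hat D_{ii}\tilde U_{i\cdot}$. By \eqref{eq:EU} and Step 3, $\norm{H\tilde U}_{2,\infty}\lesssim\alpha\lambda h$. Lemma~\ref{lem:det} now gives $\norm{\tilde U-UO}_{2,\infty}\lesssim\alpha h$. It follows that $h\lesssim m^{-1/2}+\alpha h$, so $h\lesssim m^{-1/2}$. Taking $\alpha$ small in terms of $\epsilon$ proves the bound. If $\epsilon<\frac14\sqrt{K/\mu}$, then $\epsilon/\sqrt m<\Delta$, and the separation follows.

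For complete screening, $H=E$. The stated condition gives the bounds on the first term of \eqref{eq:a} and on the first and third terms of \eqref{eq:b}. By Lemmas~\ref{lem:det} and \ref{lem:data},
\[
\norm{E_{i\cdot}\hat U}\le\norm{E_{i\cdot}U}+3\norm{E_{i\cdot}}\norm E/\lambda\lesssim\sigma\nu\sqrt{L/n}+\sigma\nu T/(n\lambda)\lesssim\alpha\lambda/\sqrt m .
\]
The row-wise bound of Lemma~\ref{lem:det} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Rescale so that $\nu=1$. Part (a) is Theorem~\ref{thm:css} with $\delta=1/m$, because $T+mL^3\lesssim p$ and $\sigma^2\le\sigma\sqrt m$. For part (b), it suffices to show that every subsequence has a further subsequence along which the claim holds. In the rest of this proof, $L=\log p$.

\emph{Case 1: $\rho m\le\frac12\log m$.} Take $\Sigma_2=0$. With probability tending to one, the random graph $\Omega_{\gcal,\gcal}$ has an isolated vertex $i$ \cite{ER}. Row $i$ of $\tilde D$ then vanishes, so a leading eigenvector has $v_i=0$.

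\emph{Case 2: $n\lambda^2=o(m\sigma^2L)$.} Apply Theorem~\ref{thm:minimax}(a) to the set of the $m$ largest scores.

We may now assume $\rho m\ge\frac12\log m$, $n\lambda^2\gtrsim m\sigma^2L$ and $n=o(n^*)$. In particular, $n/L\to\infty$. We may also assume that one of the following two cases holds, and we define $\tau$ accordingly:
\[
\text{Case 3: }\ \rho\sigma\sqrt m=O(1),\ \ \tau=18\rho\lambda^2;\qquad\text{Case 4: }\ \rho\sigma\sqrt m\to\infty,\ \ \tau=\frac{4\lambda^2}{\sigma\sqrt m}.
\]
Put $s=\tau n/p$. In both cases,
\begin{equation}\label{eq:tau}
s\to0,\qquad\tau/\rho=O(\lambda^2),\qquad\tau\sigma^2=o(\lambda^2),\qquad\tau=o(\lambda).
\end{equation}

\emph{The model.} Divide the variables into $\gcal$, one null variable labeled $*$, and the set $N$ of the other $p-m-1$. Regard $u$ as a vector on $\gcal$. Draw
\begin{align*}
x_\gcal&=(\sqrt\lambda\,g+\sigma h/2)u,&x_*&=h/2,&x_N&\sim\mathcal N(0,sI),\\
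y_\gcal&=(\sigma h'/2)u,&y_*&=h'/2,&y_N&\sim\mathcal N(0,sI),
\end{align*}
where $g,h,h'$ are standard normal and $g,h,h',x_N,y_N$ are independent. This model is eventually in $\mathcal M$. The blocks of $\hat D$ have the form
\[
\hat D_{\gcal,\gcal}=\hat\lambda uu^T,\qquad\hat D_{\gcal,*}=\eta u,\qquad\hat D_{N,\gcal}=\beta u^T,\qquad\hat D_{N,*}=\gamma .
\]
By Chebyshev's inequality, $\hat\lambda-\lambda=O_P(\sigma^2/\sqrt n)=o_P(\lambda)$ and $\eta=O_P(\sigma/\sqrt n)=o_P(\lambda/\sqrt m)$.

Given all the values of $g,h,h'$, the pairs $(\beta_j,\gamma_j)$ are i.i.d.\ centered Gaussian. Up to factors $1+o_P(1)$, their variances are $s(\lambda+\sigma^2/2)/n$ and $s/(2n)$, and their covariance is $s\sigma/(2n)$. Hence
\begin{equation}\label{eq:bg}
\norm\beta=O_P(\sigma\sqrt\tau),\qquad\norm\gamma^2=(1+o_P(1))\frac\tau2,\qquad\beta^T\gamma=(1+o_P(1))\frac{\sigma\tau}2,
\end{equation}
and both $\norm\beta_\infty/\sigma$ and $\norm\gamma_\infty$ are $O_P(\sqrt{\tau L/p})$.

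Given the observations of a variable $j\in N$, the other entries in row $j$ of $\hat D_{N,N}$ are i.i.d.\ centered Gaussian. Their variance is $O_P(s^2/n)$ uniformly in $j$, since $n/L\to\infty$. Off the diagonal, this block therefore has row norms $O_P(\sqrt{s\tau})$ and entries $O_P(\sqrt{s\tau L/p})$, uniformly. Lemma~\ref{lem:kl} gives $\norm{\hat D_{N,N}}=O_P(\sqrt{s\tau}+\tau)$. Apply Lemma~\ref{lem:bvh} to each block, using $\rho m\ge\frac12\log m$, $p\ge mL^3$ and \eqref{eq:tau}:
\begin{align*}
\norm{\tilde D_{\gcal,\gcal}-\hat\lambda uu^T}&=O_P(\lambda/\sqrt{\rho m})=o_P(\lambda),\\
\norm{\tilde D_{N,\gcal}-\beta u^T}&=O_P(\sigma\sqrt\tau/\sqrt{\rho m})=o_P(\sigma\sqrt\tau),\\
\norm{\tilde D_{N,N}}&=O_P(\sqrt{s\tau/\rho}+\tau)=o_P(\lambda).
\end{align*}
Let $M$ be $\tilde D$ with row and column $*$ deleted, and let $b$ be column $*$ without its diagonal entry. We have shown that $\norm{M-\lambda uu^T}=o_P(\lambda)$, with $u$ extended by zeros. Let $v=(v',v_*)$ be a leading unit eigenvector of $\tilde D$, with eigenvalue $z$. Then
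\begin{equation}\label{eq:eig}
(zI-M)v'=v_*b,\qquad zv_*=b^Tv' .
\end{equation}
Since $\min_{i\in\gcal}|v_i|\le m^{-1/2}$, it is enough to show that $|v_*|>m^{-1/2}$ with probability tending to one.

\emph{Case 3.} Since $\rho p/L\to\infty$, Chebyshev's inequality gives $\norm{b_N}^2=(1+o_P(1))\norm\gamma^2/\rho=(9+o_P(1))\lambda^2$. So with probability tending to one, $|z|=\norm{\tilde D}\ge\norm b\ge2\norm M$. By \eqref{eq:eig}, $\norm{v'}\le2|v_*|$, and thus $v_*^2\ge1/5$.

\emph{Case 4.} Here $\tau/\rho=o(\lambda^2)$. Given the data, $\norm b^2$ has mean $(\eta^2+\norm\gamma^2)/\rho=o_P(\lambda^2)$. Thus $\norm b=o_P(\lambda)$ and $z=(1+o_P(1))\lambda$. Let $w$ be the leading unit eigenvector of $M$, with eigenvalue $z'=(1+o_P(1))\lambda$. Choose signs so that $w$ and $v'$ are both within $o_P(1)$ of $u$. Then
\[
w_N=(z'I-\tilde D_{N,N})^{-1}\tilde D_{N,\gcal}w_\gcal,\qquad\text{so}\qquad\norm{w_N-\beta/\lambda}=o_P(\sigma\sqrt\tau/\lambda).
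\]
Condition on the data and on $M$, which leaves row $*$ of $\Omega$ random. By \eqref{eq:bg}, the conditional mean of $b^Tw$ is
\[
\eta u^Tw_\gcal+\gamma^Tw_N=o_P(\lambda/\sqrt m)+(1+o_P(1))\frac{\sigma\tau}{2\lambda}=(2+o_P(1))\frac\lambda{\sqrt m}.
\]
Its conditional variance is at most $\rho^{-1}\max(\eta^2/m,\norm\gamma_\infty^2)=o_P(\lambda^2/m)$.

Let $v_\perp$ be the part of $v'$ orthogonal to $w$. On the orthogonal complement of $w$, $M$ has norm $o_P(\lambda)$. The first equation in \eqref{eq:eig} therefore gives $\norm{v_\perp}=o_P(1)|v_*|$. The second then gives $(1+o_P(1))\lambda v_*=(1+o_P(1))b^Tw$. Hence $v_*=(2+o_P(1))/\sqrt m$.

For complete screening only Cases 2 and 4 arise. The bounds on the three blocks hold for $\hat D$ as well. The second equation in \eqref{eq:eig} has $z-\hat D_{**}$ in place of $z$, and $\hat D_{**}=O_P(n^{-1/2})=o_P(\lambda)$. The argument is otherwise unchanged.
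\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $\delta=1/p$ and $\Gamma=\sigma^2I$. Let $\bar U$ be $\omega^{-1/2}U$ with the rows outside $S$ set to zero. By Bernstein's inequality, w.h.p.
\[
|S|\le2\omega p,\qquad|S\cap\gcal|\le2\omega m,\qquad\norm{\bar U^T\bar U-I}\lesssim\sqrt{L/(\omega m)}\lesssim\alpha .
\]
Fix such an $S$. Up to zero rows and columns, $D_{S,S}=\omega\bar U\Lambda\bar U^T$. It has rank $K$, and its nonzero eigenvalues have magnitude at least $\omega\lambda/2$.

Without the optional step, Lemma~\ref{lem:kl} on the coordinates in $S$ gives w.h.p.
\[
\norm{A-D_{S,S}}\lesssim\sigma^2\sqrt{\omega p/n}+\kappa\lambda/m\lesssim\alpha\omega\lambda .
\]
In the optional step, $D_{S,S}$ is feasible, and $B-D_{S,S}$ has at most $2k$ nonzero rows. Lemma~\ref{lem:kl} with $q\asymp kL$ and a union bound over $I$ give w.h.p.
\[
\norm{B-D_{S,S}}\le2\max_{|I|\le2k}\norm{(A-D_{S,S})_{I,I}}\lesssim\sigma^2\sqrt{\omega mL/n}+\kappa\lambda/m\lesssim\alpha\omega\lambda .
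\]
Of the condition on $n$, this uses only $n\lambda^2\ge C\sigma^4m\log p/\rho$.

In either case, Lemma~\ref{lem:det} places the leading eigenvectors within Frobenius distance $\lesssim\alpha$ of $\bar U(\bar U^T\bar U)^{-1/2}O$, and hence of $\bar UO$, for some orthogonal $O$. The rows of $\bar UO$ have length at most $\sqrt{\mu K/(\omega m)}\le r$. Shrinking a row is the projection onto the ball of radius $r$, so it does not increase this distance. Thus $\norm{V-\bar UO}_F\lesssim\alpha$, and $U^TV=\sqrt\omega\,\bar U^TV$ has smallest singular value at least $\sqrt\omega/2$. Therefore
\begin{equation}\label{eq:signal}
\norm{D_{i\cdot}V}\ge\frac\lambda2\sqrt{\frac{\omega K}{\mu m}}\quad(i\in\gcal),\qquad D_{i\cdot}V=0\quad(i\notin\gcal).
\end{equation}

Condition on $S$ and $V$. Fix $i$ and a column $v$ of $V$, so that $\norm v\le1$ and $\norm v_\infty\le r$. Put $w_j=\omega^{-1}v_j\mathbf 1\{j\in S_i\}$. By Bernstein's inequality, w.h.p.\ $\norm w^2\lesssim1/\omega+Lr^2/\omega^2\lesssim1/\omega$ and
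\[
|D_{i\cdot}(w-v)|\lesssim\norm D_{\max}\Big(\sqrt{\frac L\omega}+\frac{Lr}\omega+r\Big)\lesssim\frac{\kappa\lambda}m\sqrt{\frac L\omega}\lesssim\alpha\lambda\sqrt{\frac\omega m}.
\]
The term $r$ accounts for the omitted index $j=i$. The vector $w$ is independent of $\hat D^{(2)}$, so Lemma~\ref{lem:data}(a) gives w.h.p.
\[
|(\hat D^{(2)}-D)_{i\cdot}w|\lesssim\sigma^2\sqrt{L/(n\omega)}\lesssim\alpha\lambda\sqrt{\omega/m}.
\]
Hence $|s_i-\norm{D_{i\cdot}V}|\lesssim\alpha\lambda\sqrt{\omega/m}$ for all $i$. For small $\alpha$, \eqref{eq:signal} gives the separation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(a) Rescale so that $\nu=1$. Draw a uniform set $\gcal_0$ of size $m-1$ and a uniform $j\notin\gcal_0$. Put $\gcal=\gcal_0\cup\{j\}$, $u_0=m^{-1/2}\mathbf 1_{\gcal_0}$ and
\[
\Sigma_2=\tfrac12I+\tfrac14\sigma^2u_0u_0^T,\qquad\Sigma_1=\Sigma_2+\lambda uu^T .
\]
This model is in $\mathcal M$. Condition on $\gcal_0$ and on the randomization of the procedure, and let $P_j$ be the law of what it observes. Let $P_0$ be that law when $\Sigma_1$ is replaced by $\Sigma_0=\Sigma_2+\lambda u_0u_0^T$. There are at least $p/2$ choices of $j$. By Fano's inequality, it suffices to show that the Kullback--Leibler divergence $\mathrm{KL}(P_j\Vert P_0)$ is at most $\mathcal I$ on average.

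Put $\psi=\frac12+(\sigma^2/4+\lambda)\norm{u_0}^2$. Then $\Sigma_0u_0=\psi u_0$ and $\psi\ge\max(1/2,\sigma^2/8)$. Let $X$ be the $n'\times p$ matrix of $x$-observations in one batch, with columns $X_k$. The columns other than $j$ have the same joint law in both models. Given these columns, the law of $X_j$ is
\[
\mathcal N\big(0,\tfrac12I\big)\ \text{ under }\Sigma_0,\qquad\mathcal N\Big(\frac\lambda{\psi\sqrt m}Xu_0,\frac{1+d}2I\Big)\ \text{ under }\Sigma_1,
\]
where $0\le d\le2\lambda/m$.

Let $J$ be the set of indices paired with $j$ in this batch, and let $\Pi$ project onto the span of $\{X_k:k\in J\}$. The observed entries are functions of the $y$-sample, the columns other than $j$, and $\Pi X_j$. Revealing all of these can only increase the divergence. Since $d-\log(1+d)\le d^2/2$, the batch contributes at most
\begin{equation}\label{eq:KL}
\frac{\lambda^2}{m\psi^2}\E\norm{\Pi Xu_0}^2+\frac{\lambda^2}{m^2}\E\operatorname{rank}\Pi .
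\end{equation}
For the full data, the same bound holds with $n'=n$ and $\Pi=I$. It is then at most $n\lambda^2\{1/(m\psi)+1/m^2\}\le9n\lambda^2/(m\sigma^2)$.

For a compressed procedure, regress $Xu_0$ on the columns in $J$. Since $\Sigma_0\succeq I/2$, the explained variance per observation is at most $2\psi^2\norm{(u_0)_J}^2$. The residual is independent of these columns and has variance at most $\psi\le2\psi^2$. Hence
\[
\E\norm{\Pi Xu_0}^2\le2\psi^2\big(n'|J\cap\gcal_0|/m+|J|\big).
\]
Averaged over $j$, $\gcal_0$ and the design, $|J|$ is at most $\rho p$ and $|J\cap\gcal_0|$ is at most $\rho m$. So \eqref{eq:KL} averages to at most $\rho(2n'+3p)\lambda^2/m$. The two batches are independent and their sizes sum to at most $n$, which gives the claim.

(b) Let $n'=\lceil C'n_0\rceil$, where $C'$ is the constant of Theorem~\ref{thm:two}, and take two batches of size $n'$. We show that the whole differential matrix $M$ of each batch can be reconstructed, by the identity behind the Nystr\"om method \cite{WS}.

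Fix four disjoint sets of $2n'$ variables, and request every off-diagonal pair that meets their union. For large $C$, this is at most $8n'p\le\rho\binom p2$ pairs. Write $M=Z^T\Theta Z$, where $Z\in\bR^{2n'\times p}$ stacks both samples of the batch and $\Theta$ is diagonal with entries $\pm1/n'$. Because the observations have densities, any $2n'$ columns of $Z$ form an invertible matrix almost surely. Given $i$ and $j$, choose two of the four sets, $I$ and $J$, that contain neither index. Then
\[
M_{ij}=M_{i,J}(M_{I,J})^{-1}M_{I,j},
\]
and every entry on the right has been observed. Now run Algorithm~\ref{algo:two} on the two reconstructed matrices, with $\rho=1$ and the optional step, and return the $m$ variables with the largest scores. Theorem~\ref{thm:two} applies.
\end{proof}

The first lemma is a form of the expansion in \cite{CTP,Pen}, stated for eigenvalues of either sign.

\begin{lem}\label{lem:det}
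Let $D=U\Lambda U^T$ be symmetric of rank $K$, with nonzero eigenvalues of magnitude at least $\lambda$. Let $H$ be symmetric with $\norm H\le\lambda/4$, and let $V$ hold the $K$ leading eigenvectors of $D+H$. Then for some orthogonal $O$ and all $i$,
\[
\norm{V-UO}\le\frac{3\norm H}\lambda,\qquad\norm{(V-UO)_{i\cdot}}\le\frac3\lambda\big(\norm{H_{i\cdot}V}+\norm{U_{i\cdot}}\norm H\big).
\]
\end{lem}

\begin{proof}
Write $(D+H)V=V\Theta$. By Weyl's inequality, $\norm{\Theta^{-1}}\le4/(3\lambda)$. Since $(I-UU^T)D=0$,
\[
V-UU^TV=(I-UU^T)HV\Theta^{-1}.
\]
This matrix has norm at most $a=4\norm H/(3\lambda)$, so the singular values of $U^TV$ lie in $[1-a,1]$. Its orthogonal polar factor $O$ satisfies $\norm{U^TV-O}\le a$. Adding $U(U^TV-O)$ to the display gives both bounds.
\end{proof}

\begin{lem}[Corollary 3.12 and Remark 3.13 of \cite{BvH}]\label{lem:bvh}
Let $X$ be a symmetric $d\times d$ matrix with independent centered entries on and above the diagonal. Suppose $|X_{jk}|\le b$ and $\max_j\sum_k\E X_{jk}^2\le v^2$. For $\eta\in(0,1/2]$, with probability at least $1-\eta$,
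\[
\norm X\lesssim v+b\sqrt{\log(d/\eta)} .
\]
\end{lem}

For $X=\Xi\circ B$ with $B$ fixed and symmetric, we may take $v=\norm B_{2,\infty}/\sqrt\rho$ and $b=\norm B_{\max}/\rho$. An off-diagonal block is covered by setting the blocks of $B$ other than it and its transpose to zero.

\begin{lem}[From Theorem 9 of \cite{KL}]\label{lem:kl}
Under Assumption~\ref{ass:model}, let $q\ge1$ and $T_q=\tr\Gamma+q\sigma^2$. The $L_q$ norm of $\norm{n_1^{-1}\sum_tx_tx_t^T-\Sigma_1}$ is $\lesssim\sigma\sqrt{T_q/n_1}+T_q/n_1$, and likewise for the second sample. In particular, $\norm E\lesssim\sigma\sqrt{T_q/n}+T_q/n$ with probability at least $1-e^{-q}$.
\end{lem}

\begin{proof}
The cited theorem, with its tail integrated, is this statement when $\Gamma$ is at most a constant multiple of the covariance. To reduce to that case, add an independent $\mathcal N(0,\Gamma)$ vector to each $x_t$. The new vectors have proxy $2\Gamma$ and covariance between $\Gamma$ and $2\Gamma$. The conditional mean of their covariance error, given the $x_t$, is the original error. Apply Jensen's inequality, and then Markov's inequality.
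\end{proof}

\begin{lem}\label{lem:data}
Under Assumption~\ref{ass:model}, suppose $n\ge T/\sigma^2$. Fix $j\in[p]$, vectors $a,a'$ and a diagonal matrix $A$ with $\norm A\le1$. The following bounds hold in $L_q$ norm for $2\le q\lesssim L$, and hence w.h.p.:
\begin{enumerate}
\item[(a)] $|a^TEa'|\lesssim\norm{\Gamma^{1/2}a}\,\norm{\Gamma^{1/2}a'}\sqrt{L/n}$, for which $n\ge L$ is enough;
\item[(b)] $\norm E\lesssim\sigma\sqrt{T/n}$;
\item[(c)] $\norm{E_{j\cdot}}\lesssim\nu\sqrt{T/n}$;
\item[(d)] $|E_{j\cdot}AE_{j\cdot}^T-\E E_{j\cdot}AE_{j\cdot}^T|\lesssim(\nu^2T/n)\big(\sigma\sqrt{L/T}+\sqrt{L^3/n}\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is Bernstein's inequality for products of two sub-Gaussian variables. Part (b) is Lemma~\ref{lem:kl}. For (c), append to each observation its $j$th coordinate multiplied by $\sigma/\nu$. The new proxy matrix has norm at most $2\sigma^2$ and trace at most $\tr\Gamma+\sigma^2$. The new error matrix contains $(\sigma/\nu)E_{j\cdot}$ as a block, so Lemma~\ref{lem:kl} gives (c).

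For (d), write $E_{j\cdot}^T=\sum_tY_t$, with one independent centered vector for each of the $n_1+n_2$ observations. By decoupling \cite[Section~6.1]{Ver}, the $L_q$ norm of $\sum_{s\ne t}Y_s^TAY_t$ is at most four times that of $E_{j\cdot}A(E'_{j\cdot})^T$, where $E'$ is an independent copy of $E$. Apply (a) given $E'$, and then (c). The result is $\lesssim\nu\sigma\sqrt{L/n}\cdot\nu\sqrt{T/n}$, the first term of (d).

Lemma~\ref{lem:kl} for a single observation shows that $\norm{x_1}^2$ and $\norm{y_1}^2$ have $L_{2q}$ norm $\lesssim T$. The squares of their $j$th coordinates have $L_{2q}$ norm $\lesssim\nu^2L$. So for an observation in sample $k$, $Y_t^TAY_t$ has $L_q$ norm $\lesssim\nu^2LT/n_k^2$. By symmetrization and Khintchine's inequality, independent variables $Z_t$ satisfy
\[
\Big\Vert\sum_t(Z_t-\E Z_t)\Big\Vert_{L_q}\lesssim\sqrt q\Big(\sum_t\norm{Z_t}_{L_q}^2\Big)^{1/2}.
\]
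With $Z_t=Y_t^TAY_t$, this is $\lesssim\nu^2TL^{3/2}n^{-3/2}$, the second term of (d).
\end{proof}

The last lemma is an isotropic resolvent estimate away from the spectrum. Estimates of this kind are known in many forms (see \cite{AEK}). We prove a version that allows sparse entries, arbitrary variances and an approximate solution of the vector equation.

\begin{lem}\label{lem:iso}
Let $X$ be a symmetric $p\times p$ matrix with zero diagonal and independent centered entries above it. Suppose $|X_{jk}|\le b$, and that $b\sqrt L$ and $\max_j\sum_k\E X_{jk}^2$ are at most a sufficiently small constant. Let $g\in[1,2]^p$ be fixed, and put
\[
h_j=\sum_k\E(X_{jk}^2)g_k,\qquad\zeta=\max_j|1-g_j+g_jh_j| .
\]
Then for fixed unit vectors $a,a'$, w.h.p.\ $\norm X\le1/4$ and
\[
\big|a^T\{(I-X)^{-1}-\diag(g)\}a'\big|\lesssim b\sqrt L+\zeta .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:bvh}, the event $\mathcal A=\{\norm X\le1/4\}$ holds w.h.p., and we may assume $\p(\mathcal A^c)\le p^{-3}$. If $b\le1/(4p)$, then $\mathcal A$ always holds. So in all cases $p^2\p(\mathcal A^c)\le4b$. For a symmetric $Y$, let $R(Y)=(I-Y)^{-1}$ if $\norm Y\le1/2$, and $R(Y)=I$ otherwise. Put $R=R(X)$ and $\bar R=\E R$. All these matrices have norm at most $2$.

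\emph{Fluctuations.} For a unit vector $a$, define
\[
\phi_a(X)=\max_{\norm y\le2}\{2a^Ty-y^T(I-X)y\}.
\]
This function is convex, is $4$-Lipschitz in the Frobenius norm, and equals $a^TRa$ on $\mathcal A$. It is always $O(p)$ in absolute value, so $|\E\phi_a-a^T\bar Ra|\lesssim b$. By Talagrand's inequality \cite[Theorem~5.2.16]{Ver}, a convex $1$-Lipschitz function of independent variables in $[-b,b]$ deviates from its mean with sub-Gaussian norm $\lesssim b$. With polarization, this gives
\begin{equation}\label{eq:fluct}
|a^T(R-\bar R)a'|\lesssim b\sqrt L\ \text{ w.h.p.},\qquad\E\max_k|R_{kk}-\bar R_{kk}|\lesssim b\sqrt L .
\end{equation}

\emph{The mean.} It remains to bound $\varepsilon=\norm{\bar R-\diag(g)}$. For $j<k$, let $X^{jk}=X_{jk}(e_je_k^T+e_ke_j^T)$ and $R^{jk}=R^{kj}=R(X-X^{jk})$. On $\mathcal A$ we have $R=R^{jk}+R^{jk}X^{jk}R$, and so $\norm{R-R^{jk}}\le4b$. Substituting this identity in $R=I+XR$ gives, on $\mathcal A$,
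\begin{equation}\label{eq:expand}
R=I+\sum_{j<k}X^{jk}R^{jk}+\Phi R,\qquad\Phi=\sum_{j<k}X^{jk}R^{jk}X^{jk}.
\end{equation}
The symmetric matrix $\Phi$ has entries $\Phi_{jj}=\sum_{k\ne j}X_{jk}^2R^{jk}_{kk}$ and $\Phi_{jk}=X_{jk}^2R^{jk}_{jk}$. On $\mathcal A$, the absolute sum of row $j$ of $\Phi-\diag(h)$ is therefore at most
\[
\sum_kX_{jk}^2\big(|R_{kk}-g_k|+|R_{jk}|+8b\big)+\Big|\sum_k(X_{jk}^2-\E X_{jk}^2)g_k\Big| .
\]
On $\mathcal A$ we also have $\sum_kX_{jk}^2\le1/16$ and $\sum_kX_{jk}^2|R_{jk}|\le b\norm{X_{j\cdot}}\norm{R_{j\cdot}}\le b$. By Bernstein's inequality, the maximum over $j$ of the last term has mean $\lesssim b\sqrt L+b^2L\lesssim b\sqrt L$. The norm of a symmetric matrix is at most its largest absolute row sum. With \eqref{eq:fluct}, we obtain
\[
\E\big[\mathbf 1_{\mathcal A}\norm{\Phi-\diag(h)}\big]\le\varepsilon/16+O(b\sqrt L).
\]
The first sum in \eqref{eq:expand} has mean zero, because $R^{jk}$ is independent of $X_{jk}$. Outside $\mathcal A$, every term in \eqref{eq:expand} has norm $O(p^2)$, so that event contributes $O(b)$ to the means. Taking expectations gives
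\[
\norm{(I-\diag(h))\bar R-I}\le\varepsilon/8+O(b\sqrt L).
\]
Multiply on the left by $\diag(g)$ and use $|g_j(1-h_j)-1|\le\zeta$. This yields $\varepsilon\le2\zeta+\varepsilon/4+O(b\sqrt L)$. Hence $\varepsilon\lesssim\zeta+b\sqrt L$, and \eqref{eq:fluct} completes the proof.
\end{proof}

\end{document}
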